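# Competing with Any Feedback Policy: Adversarial Deterministic MDPs in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial deterministic Markov decision processes with a continuous state space. Regret is measured against all Lipschitz feedback policies, with no stability, contraction or mixing assumption. Whether learning is possible depends on the dimension. In the plane, every controllable system admits regret $O(T\sqrt{\ln\ln T/\ln T})$ with full information, and this rate is optimal. With bandit feedback the regret remains sublinear, and under local controllability the optimal rate is $T/(\ln T)^{1/4}$, up to a factor of $(\ln\ln T)^{1/4}$. Against policies with one more derivative, the regret drops to $O(T^{1-c})$. In three dimensions the regret can be linear, even against smooth policies and with full information.

## 1. Introduction

Consider a cleaning robot on a floor whose condition changes unpredictably. Dekel & Hazan (2013) model this task as an *adversarial deterministic MDP* (ADMDP), in which a player walks on a finite graph and an adversary assigns the losses. They obtain regret $O(T^{2/3})$ against all fixed policies without assuming that the policies mix. Their argument rests on one structural fact: a fixed policy soon falls into a cycle, so a cycle and a phase describe it.

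A floor is a continuum, and there this fact fails. A feedback policy may spiral forever or linger near a rest point for an unpredictable time. Rounding the state to a grid does not help directly, because the policy can amplify the rounding error exponentially. We ask whether one can still compete with all fixed policies, and at what rate.

The game is played on a known control system $\dot x=F(x,u)$ in $\mathbb R^n$, with initial state $x_0$. A pair $(y,y')$ is an *edge* if some admissible control signal carries $y$ to $y'$ in one unit of time. An oblivious adversary fixes 1-Lipschitz loss functions $f_1,\dots,f_T:\mathbb R^n\to[0,1]$, which need not be convex. The player starts at $V_0=x_0$. At step $t$ he chooses, possibly at random, an edge $(V_{t-1},V_t)$ and pays $f_t(V_t)$. With *bandit feedback* he then sees only this number. With *full information* he sees $f_t$.

A *policy* is a feedback law $u(\cdot)$ acting in continuous time. We identify it with its closed-loop field $v(y)=F(y,u(y))$, and write $x_v(t)$ for its trajectory from $x_0$. The regret against a class $\Pi$ is
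$$R(T)=\mathbf E\Big[\sum_{t=1}^Tf_t(V_t)\Big]-\inf_{v\in\Pi}\sum_{t=1}^Tf_t(x_v(t)).$$

We call $\Pi$ a *Lipschitz class* if there are a compact set $X$ and a constant $L\ge1$ such that every $v\in\Pi$ is $L$-Lipschitz, satisfies $|v|\le L$ on $X$, and has $x_v(t)\in X$ for all $t\ge0$. It is a *smooth class* if, in addition, each $v$ has an $L$-Lipschitz derivative. Neither definition restricts the number or the stability of equilibria and cycles.

We always assume that the system is *controllable*: for some integer $d$, any point of $X$ can be reached from any point of $X$ in exactly $d$ steps. This is the property that Dekel and Hazan derive from strong connectivity and aperiodicity. Our best bandit bounds also use local controllability. We say that the system has *margin* $\kappa>0$ if $(y,y')$ is an edge whenever $y,y'\in X$ lie within $\kappa$ of $x_v(t),x_v(t+1)$ respectively, for some $v\in\Pi$ and integer $t\ge0$.

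Our running example is *the robot*: $\dot x=u$ with $|u|\le2$, where $X$ is the ball of radius 5 about the origin and $x_0=(2,0,\dots,0)$. Its Lipschitz and smooth classes consist of all policies that meet the definitions with $L=1$. It has $d=5$ and $\kappa=1/2$. Underactuated systems are covered too. For example, a pendulum with a sufficiently strong motor has $d=1$.

Our results are as follows.

| Policies | Plane, full information | Plane, bandit feedback | $n\ge3$ |
|---|---|---|---|
| Lipschitz | $\Theta\big(T(\frac{\ln\ln T}{\ln T})^{1/2}\big)$ | $\Omega\big(T(\frac1{\ln T})^{1/4}\big)$ and $O\big(T(\frac{\ln\ln T}{\ln T})^{1/4}\big)$ | $\Theta(T)$ |
| Smooth | $\tilde O(T^{1-1/44})$ | $\tilde O(T^{1-1/88})$ | $\Theta(T)$ |

The upper bounds hold for every controllable planar system, and the lower bounds hold for the robot. The bandit upper bounds in the table assume a margin. Without one, the exponents $1/4$ and $1/88$ become $1/5$ and $1/110$. Throughout, $T$ is large and hidden constants depend only on $X,L,d,\kappa$.

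### 1.1. Related Work and Our Contribution

For finite ADMDPs, Dekel & Hazan (2013) improved on Arora et al. (2012), and Dekel et al. (2014) showed that the exponent $2/3$ is optimal. Chandrasekaran & Tewari (2021) and Dai et al. (2022) extended the theory to finite communicating MDPs with a self-loop. All of these bounds grow with the number of states.

Work on continuous states restricts the benchmark in other ways. Agarwal et al. (2019) compete with strongly stable linear controllers, Brown et al. (2024) with fixed states, and Li et al. (2023) with a finite pool of controllers. Bhatia & Sridharan (2020) bound regret by a complexity term plus a stability term. Xu (2026) applies exponential weights to the counterfactual trajectories of policies and tracks the result.

Such general methods need a bound on the complexity of the class. For all Lipschitz policies, the obvious covers of the trajectories have exponential size and give only linear regret. To our knowledge, ours are the first sublinear regret bounds against this class.

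The closest ideas come from dynamical systems. Flows on surfaces have zero topological entropy (Young, 1977), and zero entropy is tied to an inability to fit noise (McGoff & Nobel, 2020). These results are qualitative. Our main technical contribution is a finite-time form of the Poincaré–Bendixson theorem that is uniform over all Lipschitz fields (Lemma 4.2), together with a matching construction. Regret of the form $T/\mathrm{polylog}\,T$ was found earlier by Feige et al. (2014). In their problem it is caused by bandit feedback, whereas here it persists under full information.

Our algorithm combines known devices: mixing past posteriors (Bousquet & Warmuth, 2002), Exp4 (Auer et al., 2002), lazy switching (Geulen et al., 2010), the travel steps of Dekel & Hazan (2013), and two-level resampling in the spirit of Koren et al. (2017). The lower bounds use the horseshoe of Smale (1967) and the hidden bumps of Kleinberg (2004). Creating complexity through variable waiting times is familiar from work on polynomial entropy (Hauseux & Le Roux, 2019).

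## 2. Preliminaries

Let $v$ be a 1-Lipschitz field on $\mathbb R^2$ with flow $\phi_t$. Gronwall's inequality gives, for all real $t$,
$$|\phi_t(y)-\phi_t(y')|\le e^{|t|}|y-y'|,\qquad |v(\phi_t(y))|\le e^{|t|}|v(y)|.\tag{1}$$

Let $z$ be a point with *speed* $s_z=|v(z)|>0$. Its *transversal* $\Sigma_z$ is the closed segment of length $s_z$, centered at $z$ and perpendicular to $v(z)$. Let $D_z$ be the closed disc of radius $s_z/20$ about $z$. Within distance $s_z/2$ of $z$, the field has norm at most $3s_z/2$, and its component in the direction of $v(z)$ is at least $s_z/2$.

**Lemma 2.1.** *Let $\Delta$ be the distance from $y$ to the line containing $\Sigma_z$, and suppose that $|y-z|+3\Delta<s_z/2$. Then $\phi_t(y)\in\Sigma_z$ for some $|t|\le2\Delta/s_z$, and $|\phi_t(y)-y|\le3\Delta$. In particular, if $y\in D_z$, then $|t|\le0.1$ and $|\phi_t(y)-z|\le s_z/5$.*

*Proof.* For $|t|\le2\Delta/s_z$, the point moves at most $3\Delta$ and so stays within $s_z/2$ of $z$. Meanwhile its signed distance to the line changes at rate at least $s_z/2$. □

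Planarity enters through the following consequence of the Jordan curve theorem, which applies to every $\Sigma_z$.

**Theorem 2.1** (Coddington & Levinson, 1955, Chap. 16)**.** *Let $\Sigma$ be a closed segment on which the normal component of $v$ never vanishes. A trajectory meets $\Sigma$ finitely often in bounded time, and its successive meeting points are weakly monotone along $\Sigma$.*

## 3. Necessary Conditions on the Dimension and the Rate

We first state what cannot be done. Both theorems hold even if the player may jump to any point at every step.

**Theorem 3.1.** *For the robot in dimension $n\ge3$, every algorithm suffers regret $\Omega(T)$ against the smooth class on some loss sequence, even with full information.*

**Theorem 3.2.** *For the robot in the plane, every algorithm has worst-case regret $\Omega(T\sqrt{\ln\ln T/\ln T})$ against the Lipschitz class with full information, and $\Omega(T/(\ln T)^{1/4})$ with bandit feedback.*

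Both proofs are in the appendix. In three dimensions a policy can make a free binary choice every $O(1)$ steps. In the plane, a policy can follow a tight spiral and almost stop once per turn. Slowing down and speeding up takes $\Theta(\ln T)$ steps, and the length of each pause can be chosen independently. Thus the policy gets a new phase every $\Theta(\ln T)$ steps, whereas a policy on a finite graph chooses its phase once.

## 4. An Algorithm for Lipschitz Policies in the Plane

Split the game into $J=\lfloor T/\tau\rfloor$ epochs of $\tau\ge2$ steps. We show that, over long stretches of time, a policy draws its epochs from a dictionary with only $\mathrm{poly}(\tau)$ entries. This reduces the problem to tracking a small unknown set of experts.

### 4.1. The Reduction

Fix a policy and rescale time by the factor $L$. Its field $v$ is now 1-Lipschitz, its trajectory $x(t)$ has speed at most 1 for $t\ge0$, and an epoch lasts $\ell=L\tau$ time units.

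By (1), nearby passes of the trajectory could separate exponentially. The first lemma shows that, apart from a few exceptional moments, they separate only linearly.

**Lemma 4.1.** *Let $Z\subset X$ be a set of $m$ points of positive speed, and let $0<\delta\le1/400$. One can cut $[0,\infty)$ at no more than $2m/\delta$ points into intervals, called eras, with the following property. Let $w\ge0$ satisfy $64\delta(w+1)\le1$, and suppose that*

- *$x(a)$ and $x(b)$ lie on $\Sigma_z$ for some $z\in Z$;*
- *$x(t)\in\bigcup_{z'\in Z}D_{z'}$ whenever $a+1\le t\le a+w$;*
- *one era contains both $[a-1,a+w+2]$ and $[b-1,b+w+2]$.*

*Then $|x(a+u)-x(b+u)|\le64\delta(w+1)$ for all $u\in[-1,w]$.*

*Proof.* Partition each $\Sigma_z$ into at most $2/\delta$ subintervals of length at most $\delta s_z$. Start a new era whenever one of these subintervals is visited for the first time. By Theorem 2.1,
$$\text{two visits to }\Sigma_z\text{ in the same era are at most }\delta s_z\text{ apart in space.}\tag{2}$$

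Set $a_0=a$, $b_0=b$ and $z_0=z$. We construct times $a_k,b_k$ in the given era at which the trajectory is on a common transversal $\Sigma_{z_k}$, such that
$$a_k-a_{k-1}\in[0.9,1.1],\qquad|(b_k-b)-(a_k-a)|\le56\delta k.\tag{3}$$
Write $s_k=s_{z_k}$. We stop when $a_k+1>a+w$.

Otherwise, choose $z_{k+1}\in Z$ with $x(a_k+1)\in D_{z_{k+1}}$. Lemma 2.1 gives $a_{k+1}=a_k+t$, with $t\in[0.9,1.1]$, such that $x(a_{k+1})$ lies on $\Sigma_{z_{k+1}}$ within $s_{k+1}/5$ of its center. By (1),
$$s_k\le2|v(x(a_k))|\le2e^{1.1}|v(x(a_{k+1}))|\le3e^{1.1}s_{k+1}.$$
Hence (1) and (2) give
$$|x(b_k+t)-x(a_{k+1})|\le e^{1.1}\delta s_k\le28\delta s_{k+1}.$$
Since $1/5+4\cdot28\delta<1/2$, Lemma 2.1 applies to $x(b_k+t)$. It gives a visit to $\Sigma_{z_{k+1}}$ at a time $b_{k+1}$ within $56\delta$ of $b_k+t$. This proves (3) for $k+1$. Also $a_{k+1}\le a+w+0.1$, so $56\delta(k+1)\le64\delta(w+1)\le1$. Both new times therefore lie in the era.

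For $u\in[0,w]$, take the largest $k$ with $a_k\le a+u$, and put $u'=a+u-a_k\le1.1$. By (1) and (2), $x(a+u)$ is within $e^{1.1}\delta$ of $x(b_k+u')$. By (3), the latter is within $56\delta k\le63\delta w$ of $x(b+u)$. For $u\in[-1,0]$, apply (1) and (2) directly. □

We now choose $Z$. Call a time *fast* if the speed at that time is at least $\ell^{-2}$. In an epoch that contains a fast time, let $\alpha$ and $\beta$ be the first and last ones. Let $Y$ be the union of the arcs $x([\alpha,\beta])$ over these epochs. By (1), every point of $Y$ has speed at least $\ell^{-2}e^{-\ell}$.

For $k\ge0$, let $Z_k$ be a maximal $2^{-k}/40$-separated subset of
$$Y_k=\{y\in Y:2^{-k-1}<|v(y)|\le2^{-k}\},$$
and let $Z=\bigcup_kZ_k$. The discs $D_z$ with $z\in Z_k$ cover $Y_k$. Since $X$ is bounded, $|Z_k|=O(4^k)$. Therefore
$$m=|Z|=O(\ell^4e^{2\ell}).\tag{4}$$

**Lemma 4.2.** *The epochs can be split into $S=O(1+m\tau^2)$ groups of consecutive epochs, and given labels from a set of size $M=O(\tau^9)$, with the following property. In any two epochs with the same group and label, the positions of the policy at corresponding times differ by at most $5/\tau$.*

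*Proof.* Apply Lemma 4.1 with $\delta=1/(128\ell^2)$. Extend each epoch by three time units on both sides. If the extension is not contained in one era, the epoch forms its own group. The remaining epochs are grouped by era. Each cut affects $O(1)$ epochs, which gives the bound on $S$.

Partition $X$ into $O(\ell^2)$ sets of diameter at most $1/\ell$. Label an epoch with no fast time by the set in which it starts. The trajectory moves at most $1/\ell$ during such an epoch, so two of them with equal labels stay within $3/\ell$.

Now consider an epoch that starts at $t_0$ and contains a fast time. Choose $k$ and $z\in Z_k$ with $x(\alpha)\in Y_k\cap D_z$. Since $2^{-k}\ge\ell^{-2}$, there are $O(\ell^4)$ possibilities for $z$. By Lemma 2.1, the trajectory meets $\Sigma_z$ at a time $a$ with $|a-\alpha|\le0.1$. Use the label
$$\big(z,\ \lfloor\ell(\alpha-t_0)\rfloor,\ \lfloor\ell(\beta-t_0)\rfloor,\ \lfloor\ell(a-t_0)\rfloor\big).$$
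There are $O(\ell^4\cdot\ell^2\cdot\ell^2\cdot\ell)$ such labels.

Suppose that another epoch of the same group starts at $t_0+\Delta$ and has the same label, with times $\alpha',\beta',b$ in place of $\alpha,\beta,a$. These three times are within $1/\ell$ of $\alpha+\Delta,\beta+\Delta,a+\Delta$ respectively. Lemma 4.1 applies with $w=\max(0,\beta-a)$, and $64\delta(w+1)\le1/\ell$. It follows that
$$|x(t)-x(t+\Delta)|\le2/\ell\qquad\text{for }t\in[\alpha,\beta].$$
After time $\beta$, the trajectory moves at most $1/\ell$ in the first epoch. After time $\beta+\Delta$, it moves at most $2/\ell$ in the second. The same bounds hold before $\alpha$ and $\alpha+\Delta$. So the difference never exceeds $5/\ell\le5/\tau$. □

The exponential factor in (4) enters the number of groups but not the number of labels. The regret bound depends on this distinction.

### 4.2. Regret Upper Bound

We return to the original time scale, and take $S$ and $M$ to be bounds that hold for all policies in $\Pi$.

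Fix $\epsilon\in[1/\tau,1]$ and partition $X$ into $K=O(\epsilon^{-2})$ *cells* of diameter at most $\epsilon$. A *pattern* is a sequence $\xi=(x_v(t+1),\dots,x_v(t+\tau))$, where $v\in\Pi$ and $t\ge0$ is an integer. Every pattern is a path along edges. Let $\mathcal A$ contain one pattern for each sequence of cells that some pattern realizes. Then $\ln|\mathcal A|\le\tau\ln K=O(\tau\ln\tau)$.

The player maintains a distribution $p$ on $\mathcal A$. An *update* with a vector $g\ge0$ multiplies each $p(\xi)$ by $e^{-\eta g(\xi)}$ and normalizes. Let $p_j$ be the distribution at the end of epoch $j$. At the start of epoch $j$, the player resets $p$ to
$$q_j=\frac1j\,\mathrm{Uniform}(\mathcal A)+\sum_{i=1}^{j-1}\frac{p_{j-i}}{i(i+1)}.$$

**Lemma 4.3.** *For every policy there are $\xi_1,\dots,\xi_J\in\mathcal A$ such that $\xi_j$ is within $\epsilon+5/\tau$ of the policy at each step of epoch $j$, and every sequence of updates satisfies*
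$$\sum\big(\langle p,g\rangle-g(\xi_j)\big)\le\frac H\eta+\frac\eta2\sum\langle p,g^2\rangle,\qquad H=SM\ln(J|\mathcal A|)+2J\ln(1+M).$$
*The sums run over updates, $p$ is the distribution before the update, and $j$ is its epoch.*

*Proof.* For each group and label, pick one epoch and take the element of $\mathcal A$ that visits the same cells as the policy does in that epoch. Use it as $\xi_j$ for all epochs with this group and label. Lemma 4.2 gives the stated accuracy.

If an update turns $p$ into $p'$, then $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
$$\eta\big(\langle p,g\rangle-g(\xi)\big)\le\ln\frac{p'(\xi)}{p(\xi)}+\frac{\eta^2}2\langle p,g^2\rangle.$$
It remains to show that $\sum_j\ln\big(p_j(\xi_j)/q_j(\xi_j)\big)\le H$.

At most $SM$ epochs are the first with their group and label. For these, set $i_j=0$ and use $q_j(\xi_j)\ge1/(J|\mathcal A|)$. For any other epoch, let $j-i_j$ be the previous one with the same group and label, and use
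$$q_j(\xi_j)\ge p_{j-i_j}(\xi_{j-i_j})/(1+i_j)^2.$$
Each term $\ln p_j(\xi_j)$ is cancelled at most once, and the uncancelled ones are nonpositive. The sum is therefore at most $SM\ln(J|\mathcal A|)+2\sum_j\ln(1+i_j)$. For a fixed group and label, the gaps $i_j$ add up to at most the length of the group. Hence $\sum_ji_j\le MJ$, and Jensen's inequality completes the proof. □

**Theorem 4.1.** *Let $\tau\le\sqrt T$ be a sufficiently large power of two, let $h=(\ln\tau)/\tau$, and suppose that*
$$SM(\ln T+\tau\ln\tau)=O(Th).\tag{5}$$
*Then the player can guarantee regret $O(Th^{1/2})$ with full information and $O(Th^{1/5})$ with bandit feedback. If the system has a margin, the bandit bound improves to $O(Th^{1/4})$.*

*Proof.* By (5), $H=O(Th)$. The steps after the last epoch cost at most $\tau=O(Th)$, and we ignore them. Below, step $t$ of the game is step $i$ of its epoch.

*Full information.* After each step, update with $g(\xi)=f_t(\xi(i))$. The player keeps a random *leader* $\Xi\sim p$, drawn afresh at the start of each epoch. An update satisfies $p'\ge e^{-\eta}p$. A maximal coupling therefore maintains $\Xi\sim p$ while changing the leader with probability at most $\eta$.

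After a change of leader or the start of an epoch, the player finishes any trip in progress. He then makes a $d$-step trip to the point where the current leader will be on arrival, or to any point of $X$ if the epoch ends first. From there he follows the leader. Each such event keeps him off the leader for at most $2d$ steps. By Lemma 4.3,
$$R(T)\le\frac H\eta+\frac{\eta T}2+2d(J+\eta T)+\Big(\epsilon+\frac5\tau\Big)T.$$
Take $\epsilon=1/\tau$ and $\eta=h^{1/2}$.

*Bandit feedback.* Let $B=1/\epsilon$ be a power of two with $d<B\le\tau$, and split each epoch into batches of $B$ steps. If there is a margin, partition $X$ into $K_0=O(1)$ *regions* of diameter at most $\kappa$, and choose the cells to refine the regions. Otherwise let the regions be the cells, so that $K_0=K$. Write $c(y)$ and $C(y)$ for the cell and the region of $y$. For a set $E$, write $p^i(E)=p\{\xi:\xi(i)\in E\}$.

At the start of a batch, the player draws $\Xi\sim p$ and spends $d$ steps travelling to it. At each remaining step he moves to $V_t=\Xi_i(i)$, where $\Xi_i$ is chosen as follows.

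- Without a margin, $\Xi_i=\Xi$.
- With a margin, $\Xi_i$ is drawn from $p$ conditioned on $\Xi_i(i)\in C(\Xi(i))$, independently for different $i$ given $\Xi$. The margin makes these moves feasible.

In both cases $\Xi_i$ has marginal law $p$. Define
$$\hat f_t(\xi)=f_t(V_t)\,I_i(\xi),\qquad I_i(\xi)=\frac{\mathbf 1\{V_t\in c(\xi(i))\}}{p^i(c(\xi(i)))}.$$
At the end of the batch, update with $g=\sum_t\hat f_t$, summed over the steps after the trip.

Condition on the history before the batch. We have $\langle p,\hat f_t\rangle=f_t(V_t)$. Since $f_t$ is 1-Lipschitz, $\mathbf E\hat f_t(\xi)\le f_t(\xi(i))+\epsilon$. The diagonal terms of the second moment satisfy
$$\mathbf E\langle p,I_i^2\rangle=\sum_\xi\frac{p(\xi)}{p^i(c(\xi(i)))}\le K.$$
For $i\ne i'$, the variables $I_i(\xi)$ and $I_{i'}(\xi)$ are independent given $\Xi$. Moreover, $\mathbf EI_{i'}(\xi)=1$ and
$$\mathbf E[I_i(\xi)\mid\Xi]=\frac{\mathbf 1\{\Xi(i)\in C(\xi(i))\}}{p^i(C(\xi(i)))}\le\frac1{p^i(C(\xi(i)))}.$$
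Thus $\mathbf E\langle p,I_iI_{i'}\rangle\le K_0$, and $\mathbf E\langle p,g^2\rangle\le BK+B^2K_0$. Taking expectations in Lemma 4.3 and charging one for each travel step gives
$$R(T)\le\frac H\eta+\frac{\eta T}2(K+BK_0)+\frac{dT}B+\Big(2\epsilon+\frac5\tau\Big)T.$$
With a margin, take $\epsilon=\Theta(h^{1/4})$ and $\eta=h^{3/4}$. Without one, take $\epsilon=\Theta(h^{1/5})$ and $\eta=h^{4/5}$. □

**Corollary 4.1.** *For every controllable planar system and every Lipschitz class, the bounds of Theorem 4.1 hold with $h=\ln\ln T/\ln T$.*

*Proof.* Let $\tau$ be the largest power of two not exceeding $(\ln T)/(4L)$. Then $e^{2\ell}\le\sqrt T$. By (4) and Lemma 4.2, $SM=\tilde O(\sqrt T)$, so (5) holds. □

Together with Theorem 3.2, this determines the optimal full-information rate up to a constant factor.

## 5. Extension to Smooth Policies

Epochs had to be short because a trajectory could become exponentially slow, and then fast again, at any location. For a smooth field this can happen only where the Jacobian is far from singular, and few transversals cover those places. We use the time scale and notation of Sec. 4.1, so $\|Dv\|\le1$ and $Dv$ is 1-Lipschitz in operator norm.

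**Lemma 5.1.** *Let $\mu=1/(16\ell^2)$ and $\rho=1/(64\ell^4)$. If $y\in Y$ has speed at most $\rho$, then both singular values of $Dv(y)$ exceed $\mu$.*

*Proof.* Suppose not. Setting the smaller singular value to zero gives a singular matrix $N$ with $\|N\|\le1$ and $\|N-Dv(y)\|\le\mu$. Let $\lambda$ be its trace, so that $N^2=\lambda N$. Assume first that $\lambda\le0$. For $0\le t\le\ell$,
$$\|e^{tN}\|=\Big\|I+N\int_0^te^{\lambda u}\,du\Big\|\le2\ell.$$

Put $s=|v(y)|>0$ and $w(t)=v(\phi_t(y))$. Then $\dot w=Nw+E(t)w$, where $E(t)=Dv(\phi_t(y))-N$. As long as $|w|\le4\ell s$ and $t\le\ell$, the point stays within $4\ell^2\rho$ of $y$. During that time $\|E\|\le\mu+4\ell^2\rho=1/(8\ell^2)$, and variation of constants gives
$$|w(t)|\le2\ell s+\ell\cdot2\ell\cdot\frac1{8\ell^2}\cdot4\ell s=3\ell s.$$
By continuity, $|w(t)|\le3\ell s<\ell^{-2}$ on all of $[0,\ell]$. If $\lambda>0$, the same argument applied to $-v$ gives this bound on $[-\ell,0]$.

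A point of $Y$ reaches speed at least $\ell^{-2}$ within time $\ell$ in both time directions, so either case is a contradiction. □

**Theorem 5.1.** *For every controllable planar system and every smooth class, the bounds of Theorem 4.1 hold with $h=T^{-1/22}\ln T$.*

*Proof.* We improve (4) to $m=O(\ell^9)$. The sets $Z_k$ with $2^{-k}>\rho$ contain $O(\rho^{-2})=O(\ell^8)$ points in total.

Suppose that $2^{-k}\le\rho$. Cover $X$ by $O(\mu^{-2})$ squares of diameter $\mu$. If $y,y'\in Y_k$ lie in the same square, then Lemma 5.1 and Taylor's theorem give
$$2^{1-k}\ge|v(y)-v(y')|\ge\mu|y-y'|-\tfrac12|y-y'|^2\ge\tfrac\mu2|y-y'|.$$
So the part of $Y_k$ in one square has diameter at most $4\cdot2^{-k}/\mu$, and contains $O(\mu^{-2})$ points of $Z_k$. Hence $|Z_k|=O(\mu^{-4})=O(\ell^8)$. Only $O(\ell)$ of the sets $Y_k$ are nonempty, which proves $m=O(\ell^9)$.

Lemma 4.2 now gives $SM=O(\tau^{20})$, and (5) holds for $\tau=\Theta(T^{1/22})$. □

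## 6. Conclusions

On a finite graph, one can compete with all fixed policies because each of them ends in a cycle. Enough of this structure survives in the plane to give sublinear regret on every controllable system, and in three dimensions it does not.

Our bandit bounds for Lipschitz policies still differ by a factor of $(\ln\ln T)^{1/4}$, and by more when there is no margin. We do not expect the exponents for smooth policies to be sharp. Our bounds are information-theoretic: the algorithm keeps $e^{O(\tau\ln\tau)}$ weights, and we have not addressed how to compute patterns or steering controls. It would also be interesting to know whether the same rates hold on the torus, where Theorem 2.1 fails.

## Appendix

Each proof draws the losses at random before the game. Averaging then yields, for each algorithm, a deterministic loss sequence with at least the same regret. Losses that we do not specify equal $1/2$, and $\mathrm{clip}$ denotes projection onto $[0,1]$. Notation is local to each proof.

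*Proof of Theorem 3.1.* It suffices to treat $n=3$, since further coordinates can be held at zero. For $\sigma=\pm1$ and $u\in[0,1]$, define the affine map
$$A_u^\sigma(p,q)=\frac\sigma2\Big(\cos\frac{\pi u}2,\ \sin\frac{\pi u}2\Big)+\big(16^{u-1}p,\ 16^{-u}q\big).$$
For each $u$, the two images of $[-1,1]^2$ lie in $[-3/2,3/2]^2$ and are disjoint. Indeed, for $u\le1/2$ their centers have first coordinates of opposite sign and magnitude above $0.35$, while their half-widths are at most $1/4$. For $u\ge1/2$, use the second coordinate.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to 0 near 0 and to 1 near 1. Each motion $s\mapsto A^\sigma_{\chi(s)}$ has a smooth velocity field that vanishes for $s$ near 0 and 1. Glue the two fields with smooth cutoffs around the disjoint moving rectangles. This gives a smooth field $G(s,\zeta)$, supported in $\zeta\in[-7/4,7/4]^2$, which we extend with period 1 in $s$. For $p,q\in[-1,1]$, its time-one map sends
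$$(\sigma/2+p/16,\ q)\longmapsto(p,\ \sigma/2+q/16).$$

Place the system $\dot s=1$, $\dot\zeta=G(s,\zeta)$ in $\mathbb R^3$ using the coordinates
$$\big((2+\zeta_1)\cos2\pi s,\ (2+\zeta_1)\sin2\pi s,\ \zeta_2\big).$$
It is a rotation plus a smooth field supported away from the axis. Cut it off smoothly outside $X$ and divide it by a large integer constant $N$. The resulting field $v$ is bounded by 1, and both $v$ and $Dv$ are 1-Lipschitz.

Draw independent uniform signs $\sigma_1,\sigma_2,\dots$, and put $p_j=\frac12\sum_{i\ge0}16^{-i}\sigma_{j+1+i}$. Then $|p_j|\le8/15$ and $p_{j-1}=\sigma_j/2+p_j/16$. The trajectory from $(2+p_0,0,0)$ has $\zeta=(p_j,q_j)$ at time $jN$, where $q_0=0$ and $q_j=\sigma_j/2+q_{j-1}/16$. In particular, $\sigma_jq_j\ge7/16$.

Translate $v$ by $(-p_0,0,0)$. The trajectory now starts at $x_0$, stays in $X$, and has the same heights $q_j$. At step $jN$, use the loss $\mathrm{clip}(1/2-\sigma_jy_3/10)$. The player's position at that step is independent of $\sigma_j$, so his expected loss is $1/2$. The policy pays at most $1/2-7/160$. The expected regret is at least $\frac7{160}\lfloor T/N\rfloor$. □

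*Proof of Theorem 3.2.* We construct a family of policies and then use it for both bounds.

**The spiral.** Let $k$ be an even integer nearest to $(\ln T)^{1/4}$, let $W=k^4$, and let $g=1/(2\pi T)$. Given $b\in\{0,1\}^k$, define a $2\pi$-periodic function $w$ by
$$w(\theta)=b_i\sin^2(k\theta)\quad\text{on }[(i-1)\pi/k,\ i\pi/k],\quad i=1,\dots,k,$$
and $w=0$ on $[\pi,2\pi]$. Its derivative is bounded by $k$ and is $2k^2$-Lipschitz.

For $0\le\theta\le2\pi T$, let $\gamma(\theta)$ be the point with polar angle $\theta$ and radius $2+g\theta+w(\theta)$. This spiral lies in the annulus $\Omega=\{2\le|y|\le4\}$. It is an integral curve of
$$G=(g+w'(\theta))\,\mathbf e_r+r\,\mathbf e_\theta.$$
We will use the fact that the distance between two points of $\Omega$ is at least the angle between them, and at least the difference of their radii.

**The policies.** Let $\lambda>0$ be a small absolute constant. Put
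$$P=3W+\Big\lceil\frac2\lambda\ln\Big(1+\frac\pi g\Big)\Big\rceil=\Theta(\ln T),\qquad N=\lfloor T/P\rfloor-1.$$
Turn $j$ of the spiral is the part with $\theta\in[2\pi(j-1),2\pi j]$. It contains the point $z_j=\gamma(2\pi j-\pi/2)$. Let $\varphi(y)\in[0,\pi]$ be the angle between $y$ and the downward direction. For $c_1,\dots,c_N\in(0,g]$ and $c_{N+1}=0$, define $v=\omega G$ on $\Omega$, where
$$\omega(y)=\min\Big\{\frac\pi W,\ \ \lambda\big(g+\varphi(y)\big),\ \ \lambda\min_{j\le N+1}\big(c_j+2|y-z_j|\big)\Big\}.$$

On the upper half of $\Omega$ we have $\omega=\pi/W$, so $v$ has local Lipschitz constant $O(k^2/W)=o(1)$. On the lower half, $G$ is bounded and $O(1)$-Lipschitz, so the local constant is $O(\lambda)+o(1)$. Any two points of $\Omega$ are joined inside $\Omega$ by a path at most $\pi/2$ times as long as their distance. Hence $v$ is 1-Lipschitz on $\Omega$ if $\lambda$ is small enough. Also $|v|=O(k/W)\le1$ there.

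Extend $v$ to the plane by Kirszbraun's theorem, which preserves the Lipschitz constant, and project its values onto the unit disc. The trajectory from $x_0=\gamma(0)$ follows the spiral with angular speed $\omega$ and never passes the rest point $z_{N+1}$. So $v$ belongs to the robot's Lipschitz class.

The parameter $c_j$ affects only turn $j$. Indeed, on the lower half of any other turn we have $|y-z_j|\ge\max(g,\varphi(y))$, so $2|y-z_j|\ge g+\varphi(y)$. If $c_j=g$, its term has no effect on turn $j$ either, and that turn lasts at most
$$2W+\frac2\lambda\ln(1+\pi/g)\le P-W.$$
As $c_j$ decreases to 0, the duration $\int d\theta/\omega$ increases continuously to infinity. Therefore, for any *shifts* $\Delta_1,\dots,\Delta_N\in[0,W/2]$, we can make turn $j$ end at time $jP-\Delta_j$ for every $j\le N$. The resulting policy satisfies
$$x_v(jP+i)=\gamma\Big(2\pi j+\frac{\pi(i+\Delta_j)}W\Big),\qquad 1\le i\le W/2.\tag{6}$$
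Call these $W/2$ steps *round* $j$. The shift can be chosen separately in each round.

**Full information.** Choose $b$ so that the windows $(b_{q+1},\dots,b_{q+k/2})$, for $0\le q<k/2$, have pairwise Hamming distance at least $k/8$. For uniform $b$ and two fixed windows, the indicators of disagreement are independent fair bits. By Hoeffding's inequality and a union bound, a uniform $b$ fails with probability at most $k^2e^{-k/16}<1$.

In the rounds, use the losses $f_t(y)=1/2-\sigma_t\min(|y|,5)/10$, with independent uniform signs $\sigma_t$. The player's expected loss is $1/2$ at every step.

Fix a round, and let $r_q\in[0,4]^{W/2}$ list the radii in (6) for the shift $qk^3$. Up to a term independent of $q$ and an error of at most $1/T$, its $i$-th entry is
$$b_{q+\lceil i/k^3\rceil}\sin^2(\pi i/k^3).$$
Since $\sum_{i=1}^{k^3}\sin^4(\pi i/k^3)=3k^3/8$, we obtain $\|r_q-r_{q'}\|_2\ge\sqrt W/5$ for $q\ne q'$.

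We apply the Sudakov minoration for random signs (Talagrand, 2014, Chap. 5). It states that $Q$ vectors with pairwise Euclidean distance at least $a$ and entries bounded in absolute value by $B$ satisfy
$$\mathbf E\max_q\langle\sigma,r_q\rangle\ge c\min\big(a\sqrt{\ln Q},\ a^2/B\big)$$
for an absolute constant $c>0$. Thus the best shift gains $\Omega(\sqrt{W\ln k})$ in expectation in each round. The expected regret is
$$\Omega\big(N\sqrt{W\ln k}\big)=\Omega\big(T\sqrt{\ln\ln T/\ln T}\big).$$

**Bandit feedback.** Take $b=(1,\dots,1)$ and the shifts $qk^2$, for $0\le q<k^2/2$. Fix a round, and let $y_{i,q}$ be the position in (6). Call it *steep* if its angle satisfies $|\sin2k\theta|\ge1/2$. For each $q$, the fraction of steep steps tends to $2/3$, so there are at least $W/4$ of them.

At a fixed step $i$, distinct steep points are at least $1/(2k)$ apart. To see this, note that their angles differ by at least $\pi/k^2$. If $|\sin2k\theta|\ge1/2$ throughout the interval between these angles, then their radii differ by at least $(k/2-g)\pi/k^2\ge1/k$. Otherwise their angles differ by at least $\pi/(6k)$.

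Put $\beta=1/(10k)$. Let $\psi_{i,q}(y)=\max(0,\beta-|y-y_{i,q}|)$ if $y_{i,q}$ is steep, and $\psi_{i,q}=0$ otherwise. For fixed $i$, these bumps have disjoint supports. In each round, draw $q$ uniformly and independently, and use the losses
$$f_t(y)=\mathrm{clip}\big(1/2+Z_t-\psi_{i,q}(y)\big),$$
where the $Z_t$ are independent standard Gaussians.

For $0\le s\le1/2$, the gain $1/2-\mathbf E\,\mathrm{clip}(1/2+Z_t-s)$ lies between $s/3$ and $s$, because its derivative is $\Pr(|Z_t-s|<1/2)\in[1/3,1]$. The policy with the correct shifts therefore gains at least $\beta W/12$ per round in expectation.

Let $n_q$ count the steps of the round at which the player is in the support of $\psi_{i,q}$. Let $\mathbf E_q$ denote expectation when the round uses $q$, and let $\mathbf E_0$ denote expectation when the round has no bump. Given $q$, the player gains at most $\beta\,\mathbf E_qn_q$. By disjointness, the average of $\mathbf E_0n_q$ over $q$ is at most $W/k^2=k^2$.

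Even if the unclipped values are revealed, the chain rule bounds the relative entropy of the law without a bump with respect to the law with bump $q$ by $\beta^2\mathbf E_0n_q/2$. Since $n_q\le W/2$, Pinsker's inequality gives
$$\mathbf E_qn_q\le\mathbf E_0n_q+\frac{W\beta}4\sqrt{\mathbf E_0n_q}.$$
By Jensen's inequality, the average of the right side over $q$ is at most $k^2+W/40$. Each round thus contributes regret at least $\beta(W/12-W/40-k^2)\ge\beta W/20$. The total is $\Omega(NW/k)=\Omega(T/(\ln T)^{1/4})$. □
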